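# A Fifth Goal for Modified Cholesky Factorizations and the Worst-Case Speed of Newton's Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

A modified Cholesky factorization replaces a Hessian $A$ by a positive definite matrix $A+E$, and is usually judged by the size of $E$. This paper judges it by the number of iterations that Newton's method, with a backtracking line search, needs to reduce the gradient norm to $\epsilon$ on a function that is bounded below and has a Lipschitz continuous Hessian.

Let the pivot tolerance $\delta$ be proportional to the square root of the gradient norm. Suppose that, for a fixed $\chi$, every modification satisfies $E\succeq0$, $A+E\succeq(\delta/\chi)I$ and $\|Ex\|\le\chi(\|Ax\|+\delta\|x\|)$ for all $x$. We prove that $O(\epsilon^{-3/2})$ iterations then suffice, as they do for cubic regularization, with no subproblems, directions of negative curvature or knowledge of the Lipschitz constant. The factorizations of Cheng and Higham and of Moré and Sorensen qualify. The constant grows at least exponentially with the dimension in this generality, but is independent of the dimension when $E$ commutes with $A$.

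In contrast, every deterministic, memoryless *diagonal* modification that is continuous in the direction of the gradient needs order $\epsilon^{-2}$ iterations on some function of two variables. This includes the Gill-Murray-Wright and Schnabel-Eskow algorithms.

## 1 Introduction

Newton's method for minimizing $f:R^n\to R$ needs a safeguard when the Hessian $A$ is not positive definite. A standard one is to factor a positive definite matrix $A+E$ instead, and to search along $-(A+E)^{-1}g$, where $g$ is the gradient. Schnabel and Eskow [22] (hereafter SE99) list four goals for such a factorization:

1. A safely positive definite $A$ is left alone.
2. Otherwise $\|E\|$ is comparable to the magnitude of the most negative eigenvalue $\lambda_1(A)$.
3. The condition number of $A+E$ is under control.
4. Little work is added to the Cholesky factorization.

SE99 revises an earlier algorithm [21] (SE90) to do better on the second goal, and compares it with the algorithm of Gill, Murray and Wright [12] (GMW81). It leaves open whether a smaller $\|E\|$ gives a better optimization method, and whether the non-diagonal perturbation of Cheng and Higham [7] (CH98) will prove useful. It also remarks, in connection with barrier methods, that the modification should preserve the ill-conditioning of the original matrix.

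This paper answers both questions in the worst-case sense, and the remark turns out to be the key. We make it into a fifth goal:

5. A vector that is nearly annihilated by $A$ is nearly annihilated by $E$.

For functions that are bounded below and have Lipschitz continuous Hessians, we prove the following.

- **Goal 5 gives the rate of cubic regularization.** With the precise form (4.1) of this goal, and a tolerance proportional to $\|g\|^{1/2}$, the ordinary backtracking method satisfies $\sum_k\|g_k\|^{3/2}<\infty$ (Theorem 5.3). The perturbation may change arbitrarily between iterations, as it does under pivoting. The result covers CH98 and the factorization of Moré and Sorensen [16] (MS79), with a constant that depends on $n$. It covers the usual eigenvalue modifications with a constant that does not.
- **Diagonal perturbations do not give this rate.** Every diagonal rule that depends only on the current $A$ and $g$, continuously in the direction of $g$, can need order $\epsilon^{-2}$ iterations when step lengths are at most one (Theorem 3.2). This is the worst case of steepest descent, and it occurs however well Goal 2 is met.
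- **Goal 5 is the exact dividing line for Lipschitz rules.** Among suitably safeguarded rules that are Lipschitz continuous in $A$, in fixed dimension, the $\epsilon^{-3/2}$ bound holds if and only if $E$ is $O(\delta)$ on the null space of $A$ (Theorem 6.1).

Section 2 reviews the factorizations and the known bounds. Section 3 gives the example that defeats diagonal perturbations. Section 4 states the new condition and the algorithm, Section 5 proves the upper bounds, and Section 6 examines their sharpness. All results assume exact arithmetic.

## 2 Brief Background on Factorizations and Iteration Bounds

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $x_0$ is the starting point, and

$$\|\nabla^2f(x)-\nabla^2f(y)\|\le\nu\|x-y\|\ \text{ for all }x,y,\qquad \Delta=f(x_0)-\inf f<\infty. \tag{2.1}$$

We write $\mathcal F(R)$ for the problems in which $\nu$, $\Delta$ and $\sup\|\nabla^2f\|$ are all at most $R$. The results of Section 5 need no bound on the Hessian.

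The algorithms GMW81, SE90 and SE99 add to the pivots during elimination, so $E$ is diagonal. A second family first computes a symmetric indefinite factorization $PAP^T=LBL^T$, where $B$ is block diagonal with blocks of order one or two. Diagonalizing the blocks gives $A=X\Lambda X^T$ with $\Lambda$ diagonal, and one sets

$$A+E=X\phi(\Lambda)X^T,\qquad \phi(\lambda)=\max\{\lambda,\delta\}\ \text{ or }\ \phi(\lambda)=\max\{|\lambda|,\delta\}. \tag{2.2}$$

CH98 uses the first choice and MS79 the second. Their pivoting strategies bound the entries of the unit triangular matrix $L$ by an absolute constant [1, 7]. Hence

$$\|X\|\le\kappa,\qquad\|X^{-1}\|\le\kappa, \tag{2.3}$$

with $\kappa$ depending only on $n$, although exponentially in the worst case. The same is true of the $LTL^T$ variants of Fang and O'Leary [11], whose additional cost is $O(n^2)$. If $X$ is an orthogonal matrix of eigenvectors, then $\kappa=1$, and (2.2) is eigenvalue clipping or the absolute value rule of Greenstadt [14].

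Cartis, Gould and Toint [5, 6] showed that Newton's method can be as slow as steepest descent; see also the survey [23]. Cubic regularization [17] needs only $O(\Delta\nu^{1/2}\epsilon^{-3/2})$ iterations, and no method has a better dimension-free bound [4].

Other methods reach the exponent $3/2$, sometimes with a logarithmic factor, by solving trust region subproblems [8] or by adding steps along directions of negative curvature [13, 20, 24]. Birgin and Martínez [3] reach it with one indefinite factorization per iteration, under a condition like (2.3), by minimizing a cubic model in the transformed variables. The absolute value rule has been studied for its behavior near saddle points [19].

The closest result to ours is that of Doikov, Stich and Jaggi [10]. They precondition with the positive spectral part of the Hessian and show that the negative eigenvalues can be removed from the complexity bound. The case of eigenvalue clipping should be regarded as essentially theirs. We know of no earlier $O(\epsilon^{-3/2})$ bound for the plain line search method with a modified Cholesky factorization, where $E$ need not commute with $A$ or depend continuously on it. The scale $\|g\|^{1/2}$ is borrowed from regularized Newton methods for convex problems [9, 15].

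We use three standard facts about symmetric matrices [2].

- If $M,D\succeq0$ and $\|Mx\|\le\|Dx\|$ for all $x$, then $M\preceq D$.
- The ordered eigenvalues of $A$ and $A'$ differ by at most $\|A-A'\|$.
- If $h:R\to R$ has Lipschitz constant $\beta$, then $\|h(A)-h(A')\|_F\le\beta\|A-A'\|_F$.

## 3 Motivating Example for a Fifth Goal

Consider

$$A=\frac12\begin{bmatrix}-1&1\\1&-1\end{bmatrix},\qquad z=\frac1{\sqrt2}\begin{bmatrix}1\\1\end{bmatrix}. \tag{3.1}$$

Since $Az=0$, the quadratic model has no curvature along $z$, and a long step in that direction is appropriate. But a diagonal $E$ with $A+E\succ0$ has both entries larger than $1/2$. In repairing the negative curvature, it creates positive curvature along $z$. The next lemma measures the cost of doing so.

Fix a smooth convex function $\ell$ with $\ell(t)=t$ for $t\ge0$ that is constant for $t\le-1$. For $b>0$ put

$$\ell_b(t)=b\,\ell(t+1/b)-1. \tag{3.2}$$

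Then $\ell_b(t)=bt$ for $t\ge-1/b$, and $\ell_b\ge-1-b$. The second and third derivatives of $\ell_b$ are $O(b)$.

**Lemma 3.1** *There is an absolute constant $c_0$ with the following property. Let $R\ge1$, $\|A\|\le R$ and $0<\gamma\le R$. Let $z$ be a unit null vector of $A$, let $A+E\succ0$, and put $g=\gamma Ez/\|Ez\|$. Consider any method that, whenever the Hessian is $A$ and the gradient is $g$, takes a step $-\alpha(A+E)^{-1}g$ with $0<\alpha\le1$. Then there is a problem in $\mathcal F(c_0R)$ on which*

$$\|\nabla f(x_k)\|=\gamma\quad\text{for all }k\le\|Ez\|/\gamma^2. \tag{3.3}$$

**Proof.** Put $b=g^Tz$. Then $0<b\le\gamma$, because $z^TEz=z^T(A+E)z>0$. Write $x=tz+y$ with $y\perp z$. Let $\omega(y)$ be a fixed smooth radial function that is 1 for $\|y\|\le1$ and 0 for $\|y\|\ge2$. Define

$$f(x)=\ell_b(t)+\omega(y)\left(g^Ty+\tfrac12y^TAy\right),\qquad x_0=0.$$

The second and third derivatives of $f$, and the gap $\Delta$, are $O(R)$. On the segment $\{tz:-1/\gamma\le t\le0\}$ the gradient is $g$ and the Hessian is $A$.

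Since $(A+E)z=Ez$, the search direction on this segment is $-\gamma z/\|Ez\|$. Each step therefore moves along the segment by at most $\gamma/\|Ez\|$, which gives (3.3). □

**Theorem 3.2** *Let $n\ge2$. Let $E(A,g)$ be any rule that returns a diagonal matrix with $A+E(A,g)\succ0$ and that, for fixed $A$, is continuous on each sphere $\|g\|=\gamma$. For every $\epsilon\in(0,1/2]$ there is a problem in $\mathcal F(c_0)$ on which the resulting modified Newton method, with any step lengths in $(0,1]$, has $\|\nabla f(x_k)\|>\epsilon$ for all $k\le1/(8\epsilon^2)$.*

**Proof.** Take $A$ and $z$ from (3.1), padded with zeros, and let $\gamma=2\epsilon$. For every $g$, the first two diagonal entries of $E(A,g)$ exceed $1/2$. Hence $\|E(A,g)z\|>1/2$. Moreover,

$$g\mapsto\gamma\,E(A,g)z/\|E(A,g)z\|$$

maps the closed positive quarter circle of radius $\gamma$ in the first two coordinates continuously into itself. It therefore has a fixed point $g$, to which Lemma 3.1 applies. □

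The rule may be discontinuous in $A$ and may be tuned to $\epsilon$. Thus the theorem covers GMW81, SE90 and SE99 with any tolerances determined by $A$, $\|g\|$ and $\epsilon$. It also covers the smallest shift that achieves a margin $\delta$, namely $E=\max\{0,\delta-\lambda_1(A)\}I$.

The same proof applies to the barely indefinite matrices studied in SE99. Multiply the block (3.1) by a small $\sigma$, and put a positive semidefinite block of norm one in the remaining coordinates. The lower bound becomes $\sigma/(8\epsilon^2)$.

## 4 The Complete Algorithm

By Lemma 3.1, an $O(\epsilon^{-3/2})$ bound requires $\|Ez\|=O(\|g\|^{1/2})$ for null vectors $z$. We extend this requirement to all vectors.

**Definition 4.1** *Let $\chi\ge1$ and $\delta>0$. A symmetric matrix $E$ is $\chi$-admissible for $(A,\delta)$ if*

$$E\succeq0,\qquad A+E\succeq\frac{\delta}{\chi}I,\qquad \|Ex\|\le\chi\left(\|Ax\|+\delta\|x\|\right)\ \text{ for all }x. \tag{4.1}$$

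The last inequality is Goal 5. In the language of perturbation theory, it says that $E$ is relatively bounded with respect to $A$. The algorithm is the standard one, apart from its choice of tolerance.

**Algorithm 4.1 – Modified Newton Method**

Given $x_0$ and any $\theta>0$, for $k=0,1,2,\dots$ do:

1. $g_k:=\nabla f(x_k)$; if $g_k=0$, stop.
2. $A_k:=\nabla^2f(x_k)$ and $\delta_k:=\theta\|g_k\|^{1/2}$.
3. Factor $A_k+E_k$, where $E_k$ is $\chi$-admissible for $(A_k,\delta_k)$.
4. Solve $(A_k+E_k)d_k=-g_k$.
5. Let $\alpha_k$ be the first $\alpha$ in $1,\frac12,\frac14,\dots$ with $f(x_k+\alpha d_k)\le f(x_k)+\frac14\alpha g_k^Td_k$.
6. $x_{k+1}:=x_k+\alpha_kd_k$.

Existing factorizations carry out step 3 without knowing $\chi$.

**Lemma 4.2** *Under (2.3), either perturbation in (2.2) is $2\kappa^2$-admissible.*

**Proof.** Both choices satisfy $\phi(\lambda)\ge\delta$ and $0\le\phi(\lambda)-\lambda\le2|\lambda|+\delta$. Hence $E\succeq0$ and $A+E\succeq\delta\kappa^{-2}I$. Since $\Lambda X^T=X^{-1}A$,

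$$\|Ex\|\le\kappa\left(2\|\Lambda X^Tx\|+\delta\|X^Tx\|\right)\le2\kappa^2\|Ax\|+\kappa^2\delta\|x\|.\qquad□$$

These rules also return $E=0$ whenever $\lambda_1(A)\ge\kappa^2\delta$. If the iterates converge to a minimizer with a positive definite Hessian, then $\delta_k\to0$ and the method eventually becomes Newton's method, however ill-conditioned that Hessian is.

## 5 Upper Bound on the Number of Iterations

The usual proofs of an $\epsilon^{-3/2}$ bound show that most steps reduce $f$ by order $\epsilon^{3/2}$. An individual step of Algorithm 4.1 may reduce it by only order $\epsilon^2$. We therefore track a second quantity, an indefinite quadratic form $g^TTg$ in which $T$ resembles the sign of $A$. The form falls when gradient components of positive curvature shrink, and also when those of negative curvature grow. Such forms are classical in stability theory [18]. The difficulty here is to find one that works for all admissible $E$ at once.

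The proof has two components. Lemma 5.1 yields the decrease of the form when $A$ and $\delta$ are fixed. Lemma 5.2 controls the effect of changing them.

Replacing $f$ by $f/\theta^2$ leaves the iterates unchanged, so we assume $\theta=1$ in the proofs. Put

$$\zeta=14\chi^2(1+\nu),\qquad K=4n^2\zeta^4.$$

We say that we are in the *commuting case* if $E_kA_k=A_kE_k$ for all $k$. Let $\Gamma=\zeta$ in that case, and $\Gamma=K^n$ otherwise. In the lemmas and in the proof of Theorem 5.3, $C$ and $1/c$ denote positive quantities bounded by an absolute power of $\Gamma$. Their values may change from line to line.

Let $A$ have eigenvalues $\lambda_1,\dots,\lambda_n$, and let $|\cdot|$ applied to a set denote its length. Define

$$a(t)=\sqrt{t^2+\delta^2},\qquad \Omega=\bigcup_{j=1}^n\big[\ln a(\lambda_j)-\ln K,\ \ln a(\lambda_j)\big],$$

$$s(t)=\exp\big|\Omega\cap[\ln a(t),\infty)\big|.$$

Thus $1\le s(t)\le K^n$. In the commuting case we take $s\equiv1$ instead. Finally, set

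$$D(A,\delta)=a(A),\qquad S=s(A),\qquad T(A,\delta)=SAD^{-1}. \tag{5.1}$$

The product $s(t)a(t)$ takes the same value at eigenvalues of similar magnitude, and yet stays within a bounded factor of $a(t)$. The next lemma uses both properties.

**Lemma 5.1** *Let $Z$ be symmetric, with $Z\succeq\pm A$, $Z\succeq(\delta/\zeta)I$ and $\|Zx\|\le\zeta\|Dx\|$ for all $x$. In the commuting case assume also that $ZA=AZ$. Then*

$$x^TZSDx\ge\frac1{4\zeta}\|Dx\|^2\quad\text{for all }x. \tag{5.2}$$

**Proof.** The hypotheses give $Z\preceq\zeta D$ and $\|Z^{-1/2}AZ^{-1/2}\|\le1$. Hence

$$Z\succeq AZ^{-1}A\succeq A^2D^{-1}/\zeta.$$

Also $Z\succeq\delta^2D^{-1}/\zeta$. Adding the two bounds gives $Z\succeq D/(2\zeta)$. In the commuting case this proves (5.2), because then $ZSD=D^{1/2}ZD^{1/2}$.

In general, work in an eigenbasis of $A$. Put $a_i=a(\lambda_i)$, $w_i=s(\lambda_i)a_i$ and $y_i=\sqrt{a_iw_i}\,x_i$. Let $\tilde Z=D^{-1/2}ZD^{-1/2}$, so that $\tilde Z\succeq I/(2\zeta)$. Then

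$$x^TZSDx=y^T(\tilde Z+F)y,\qquad F_{ij}=\tilde Z_{ij}\left(\frac{w_i+w_j}{2\sqrt{w_iw_j}}-1\right).$$

Suppose $a_i\le a_j$. Since $|Z_{ij}|\le\|Ze_i\|\le\zeta a_i$, we have $|\tilde Z_{ij}|\le\zeta\sqrt{a_i/a_j}$. Furthermore,

$$\ln(w_j/w_i)=\ln(a_j/a_i)-\big|\Omega\cap[\ln a_i,\ln a_j]\big|.$$

If $a_j\le Ka_i$, the whole interval lies in $\Omega$, so $w_i=w_j$ and $F_{ij}=0$. Otherwise $1\le w_j/w_i\le a_j/(Ka_i)$, and

$$|F_{ij}|\le\zeta\sqrt{a_i/a_j}\cdot\tfrac12\sqrt{w_j/w_i}\le\frac{\zeta}{2\sqrt K}=\frac1{4n\zeta}.$$

Thus $\|F\|\le1/(4\zeta)$. Since $\|y\|\ge\|Dx\|$, (5.2) follows. □

**Lemma 5.2** *We have $\|T(A,\delta)\|\le C$. For symmetric $A,A'$, for $0<\delta\le\hat\delta$, and for every vector $v$,*

$$\|T(A,\delta)-T(A',\delta)\|\le C\|A-A'\|/\delta, \tag{5.3}$$

$$\big|v^T\big(T(A,\delta)-T(A,\hat\delta)\big)v\big|\le C\hat\delta^2\|D(A,\hat\delta)^{-1}v\|^2. \tag{5.4}$$

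**Proof.** We have $T=h(A)$, where $h(t)=s(t)t/a(t)$ depends on the parameters $\lambda_j$ and $\delta$. The bound on $\|T\|$ is immediate.

Both $\ln a(t)$ and $t/a(t)$ are $(1/\delta)$-Lipschitz in $t$. Moving the endpoint $\ln a(t)$, or translating one of the intervals of $\Omega$, changes $\ln s(t)$ by at most the distance moved. Hence $h$ is $(2K^n/\delta)$-Lipschitz in $t$ and $(K^n/\delta)$-Lipschitz in each $\lambda_j$. To obtain (5.3), first replace $A$ by $A'$ with the parameters fixed, and then replace the parameters by the eigenvalues of $A'$. The last two facts of Section 2 bound these two changes.

In the commuting case we need a bound independent of $n$. With $y=\sqrt{\delta^2+u^2}$,

$$T(A,\delta)=\frac2\pi\int_0^\infty\operatorname{Re}\,(A-iyI)^{-1}\,du.$$

The integrand changes by at most $\|A-A'\|/y^2$, and integration gives (5.3) with $C=1$.

For (5.4), regard $h(t)$ as a function of $\ln\delta$. The endpoint $\ln a(t)$ moves with speed $\delta^2/a(t)^2$. Only the intervals with $|\lambda_j|\ge|t|$ contribute to $s(t)$, and they move no faster. So, almost everywhere,

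$$|\partial h/\partial\ln\delta|\le(n+2)K^n\delta^2/a(t)^2.$$

The factor $(n+2)K^n$ is absent in the commuting case. Integrating, and using also $|h|\le C$, we find that $h(t)$ changes between $\delta$ and $\hat\delta$ by at most

$$C\min\{1,\hat\delta^2/t^2\}\le2C\hat\delta^2/(t^2+\hat\delta^2).$$

This is (5.4). □

We can now state the main result.

**Theorem 5.3** *Let $f$ satisfy (2.1), and apply Algorithm 4.1 with any $\theta>0$ and any $\chi$-admissible perturbations. Then*

$$\sum_{k\ge0}\|g_k\|^{3/2}\le C_*\left(\theta\Delta+\|g_0\|^{3/2}\right), \tag{5.5}$$

*where, with absolute constants in the exponents,*

$$C_*=\big(2n\chi(1+\nu/\theta^2)\big)^{O(n)}\ \text{ in general},\qquad C_*=\big(2\chi(1+\nu/\theta^2)\big)^{O(1)}\ \text{ in the commuting case}.$$

*For $0<\epsilon<\|g_0\|$, the number of iterations before $\|g_k\|\le\epsilon$ first holds is at most*

$$3C_*\left(\theta\Delta\,\epsilon^{-3/2}+\lceil\log_2(\|g_0\|/\epsilon)\rceil\right). \tag{5.6}$$

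**Proof.** Take $\theta=1$. We drop the index $k$ and mark quantities at iteration $k+1$ with a plus sign. Put

$$M=A+E,\qquad p=\alpha d,\qquad q=d^TMd=g^TM^{-1}g,\qquad r=q/\delta,\qquad U=g^TT(A,\delta)g.$$

At a point where $g=0$, set $r=U=0$. Recall that $\|g\|=\delta^2$.

*Step 1: the line search.* From $M\succeq(\delta/\chi)I$ we obtain

$$\|d\|\le\chi\delta,\qquad\|d\|^2\le\chi r,\qquad r\le\chi\|g\|. \tag{5.7}$$

In particular $\|d\|^3\le\chi^2q$. Since $A\preceq M$, for $\alpha\le1$ we have

$$f(x+\alpha d)-f(x)\le-\tfrac12\alpha q+\tfrac16\nu\chi^2\alpha^3q.$$

The test in step 5 of the algorithm is therefore passed whenever $\nu\chi^2\alpha^2\le1$. So the accepted step length satisfies $\alpha\ge1/(2\chi(1+\nu))$. The decrease in $f$ is at least $cq=cr\delta$, which is at least $c\,r^{3/2}$ by (5.7). Hence

$$\sum_kr_k^{3/2}\le C\Delta. \tag{5.8}$$

By (4.1), $\|Mx\|\le3\chi\|Dx\|$ for all $x$, and so $M\preceq3\chi D$. Consequently

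$$\|D^{-1}g\|^2\le g^TD^{-1}g/\delta\le3\chi r. \tag{5.9}$$

*Step 2: the form decreases on the quadratic model.* Let $\hat g=g+Ap$ and $Z=2M/\alpha-A$. Because $M/\alpha\succeq M\succeq A$, we have $Z\succeq\pm A$ and $Z\succeq M$. Also

$$\|Zx\|\le(6\chi/\alpha+1)\|Dx\|\le\zeta\|Dx\|.$$

Thus Lemma 5.1 applies to $Z$. Now $\hat g+g=-Zp$ and $TA=SD-\delta^2SD^{-1}$, so

$$\hat g^TT\hat g-U=-p^TZSDp+\delta^2p^TZSD^{-1}p\le-\frac{\|Dp\|^2}{4\zeta}+C\delta\|p\|\,\|Dp\|.$$

The right side is at most $-\|Dp\|^2/(8\zeta)+C\delta^2\|p\|^2$. Since $g=-Mp/\alpha$, both $\|g\|$ and $\|\hat g\|$ are at most $\zeta\|Dp\|$. With (5.7), this gives

$$\hat g^TT\hat g\le U-c\left(\|g\|^2+\|\hat g\|^2\right)+Cr\|g\|.$$

Let $G=\max\{\|g\|,\|g_+\|\}$. Taylor's theorem and (5.7) give $\|g_+-\hat g\|\le\nu\|p\|^2/2\le Cr\le C\|g\|$. It follows that $\|\hat g\|\le CG$ and $\|g\|^2+\|\hat g\|^2\ge cG^2$. Therefore

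$$g_+^TT(A,\delta)g_+\le U-cG^2+CrG. \tag{5.10}$$

*Step 3: changing the form.* Assume $g_+\ne0$, since otherwise no change is needed. Put $\hat\delta=G^{1/2}=\max\{\delta,\delta_+\}$. We pass from $(A,\delta)$ to $(A,\hat\delta)$, then to $(A_+,\hat\delta)$, and then to $(A_+,\delta_+)$.

By (5.7), $\|A_+-A\|\le Cr^{1/2}\le C\hat\delta$. By (5.3), the middle change alters the form at $g_+$ by at most $Cr^{1/2}G^{3/2}$.

For the other two changes, note that $\|D(A,\hat\delta)^{-1}v\|=\|(A+i\hat\delta I)^{-1}v\|$. The resolvent identity, followed by (5.9) at the new point, gives

$$\|D(A,\hat\delta)^{-1}g_+\|^2\le C\|D(A_+,\hat\delta)^{-1}g_+\|^2\le C\|D(A_+,\delta_+)^{-1}g_+\|^2\le Cr_+.$$

By (5.4), each of these two changes alters the form by at most $Cr_+G$. Combining these bounds with (5.10),

$$U_+\le U-cG^2+C\left(rG+r^{1/2}G^{3/2}+r_+G\right).$$

Young's inequality now yields, with new constants,

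$$U_+\le U-cG^2+C\left(r^2+r_+^2\right). \tag{5.11}$$

*Step 4: summation.* Let $\psi(u)=\operatorname{sign}(u)|u|^{3/4}$. This function is increasing, and $\psi(u+b)\le\psi(u)+2b^{3/4}$ for $b\ge0$. We have $|U|\le CG^2$, and on any interval $|u|\le CG^2$ the slope of $\psi$ is at least $cG^{-1/2}$. Hence (5.11) implies

$$\psi(U_+)\le\psi(U)-c\|g\|^{3/2}+C\left(r^{3/2}+r_+^{3/2}\right).$$

Summing and using (5.8), we obtain for every $N$

$$c\sum_{k<N}\|g_k\|^{3/2}\le C\|g_0\|^{3/2}-\psi(U_N)+C\Delta. \tag{5.12}$$

It remains to bound $U_N$ from below. Let $v$ be the projection of $g_N$ onto the eigenvectors of $A_N$ with negative eigenvalues. Then $U_N\ge-C\|v\|^2$. If $v\ne0$, then for $t>0$

$$f(x_N-tv/\|v\|)\le f(x_N)-t\|v\|+\nu t^3/6.$$

Taking $t^2=\|v\|/(1+\nu)$ shows that $\|v\|^{3/2}\le C\Delta$. Thus $-\psi(U_N)\le C\Delta$, and (5.12) gives (5.5).

Finally, (5.5) may be applied from any iterate. If $\|g_k\|\le2\gamma$, the gradient norm falls to $\gamma$ within $C_*(\theta\Delta\gamma^{-3/2}+3)$ further iterations. Summing over $\gamma=2^j\epsilon$ gives (5.6). □

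**Corollary 5.4** *Let $f$ satisfy (2.1). With CH98, MS79 or their $LTL^T$ variants, run with tolerance $\delta_k$, Algorithm 4.1 satisfies (5.5) and (5.6) with $C_*$ depending only on $n$ and $\nu/\theta^2$. With eigenvalue clipping or Greenstadt's rule, $C_*$ depends only on $\nu/\theta^2$.*

**Proof.** Combine Lemma 4.2 with Theorem 5.3. The two eigenvalue rules have $\kappa=1$ and commute with $A$. □

For the eigenvalue rules with $\theta=\nu^{1/2}$, the leading term of (5.6) matches the lower bound of [4] up to an absolute constant. For CH98 the constant in Corollary 5.4 is very large. If each factorization is used twice, a short separate argument gives a bound that depends on the dimension only through $\kappa^3$. This version uses a fixed tolerance, tuned to the problem.

**Theorem 5.5** *Let $f$ satisfy (2.1) with $\nu>0$. Use (2.2) with $\phi(\lambda)=\max\{\lambda,\delta\}$ and $\delta=\kappa\sqrt{\nu\epsilon}$, where (2.3) holds for every factorization. After each factorization, take two successive backtracking steps with the same matrix $A+E$, each using the current gradient. Then a point with $\|\nabla f\|\le\epsilon$ is reached after at most $1+256\kappa^3\Delta\nu^{1/2}\epsilon^{-3/2}$ factorizations.*

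**Proof.** Put $\mu=\delta/\kappa^2$, so that $M=A+E\succeq\mu I$. Put also

$$\eta=\mu^3/\nu^2=\epsilon^{3/2}/(\kappa^3\nu^{1/2}).$$

Consider a step from a point where $\nabla^2f\preceq\frac98M$, and let $q=d^TMd\ge\mu\|d\|^2$. Taylor's theorem shows that a trial value $\alpha\le1$ is accepted if $\alpha^2\nu\|d\|\le\mu$. If backtracking occurs, then $\nu\|d\|>\mu$ and $4\alpha^2\nu\|d\|>\mu$, so $f$ falls by at least $\alpha\mu\|d\|^2/4\ge\eta/8$. Otherwise $f$ falls by at least $q/4$.

The first step therefore reduces $f$ by at least $\eta/256$, unless $\alpha=1$ and $\|d\|\le\mu/(8\nu)$. In that event the new Hessian is at most $\frac98M$, and the new gradient is

$$g_+=-Ed+e,\qquad\|e\|\le\nu\|d\|^2/2\le\epsilon/(128\kappa^2).$$

The vector $X^{-1}Ed$ is supported on coordinates where $\phi(\Lambda_{ii})=\delta$. So if $\|g_+\|>\epsilon$, then

$$g_+^TM^{-1}g_+\ge\frac{\left(\|Ed\|/\kappa-\kappa\|e\|\right)^2}{\delta}\ge\frac{\epsilon^2}{4\kappa^2\delta}=\frac\eta4,$$

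and the second step reduces $f$ by at least $\eta/16$. Thus every pair of steps that does not end the run reduces $f$ by at least $\eta/256$. □

## 6 Sharpness of the Results

Lemma 3.1 shows that the exponent in Theorem 5.3 is exact for every admissible rule determined by $A$ and $\delta$. Indeed $\|Ez\|\ge\delta/\chi$ for a unit null vector $z$, so the choice $\gamma=2\epsilon$ forces $\delta/(4\chi\epsilon^2)$ iterations. The same bound shows that a tolerance of larger order than $\|g\|^{1/2}$, and in particular one that is independent of $g$ and $\epsilon$, loses the $\epsilon^{-3/2}$ rate.

For rules that vary regularly with $A$, the upper and lower bounds combine into a characterization.

**Theorem 6.1** *Fix $n$. Let $E(A,\delta)$ be a rule such that, for some $\chi_0\ge1$ and all $A,A',\delta$,*

$$E(A,\delta)\succeq0,\quad A+E(A,\delta)\succeq(\delta/\chi_0)I,\quad\|E(A,\delta)-E(A',\delta)\|\le\chi_0\|A-A'\|.$$

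*Use this rule in step 3 of Algorithm 4.1, with $\theta=1$. The following are equivalent.*

*(i) For each $R\ge1$ there is a constant $C_R$ such that, for every problem in $\mathcal F(R)$ and every $\epsilon>0$, the gradient norm falls to $\epsilon$ within $C_R\epsilon^{-3/2}$ iterations.*

*(ii) For each $R\ge1$ there is a constant $\chi_R$ such that $\|E(A,\delta)z\|\le\chi_R\delta$ whenever $\|A\|\le R$, $\delta^2\le R$, and $z$ is a unit null vector of $A$.*

**Proof.** Assume (i), and apply Lemma 3.1 with $\gamma=\delta^2$ and $\epsilon=\gamma/2$. This gives $\|Ez\|/\gamma^2\le C_{c_0R}(\gamma/2)^{-3/2}$, which is (ii).

Assume (ii). For a problem in $\mathcal F(R)$, the iterates satisfy $\|g_k\|^2\le2R\Delta\le2R^2$, and so $\delta_k^2\le2R$. Let $\|A\|\le R$ and $\delta^2\le2R$. Given a unit vector $x$, put $A'=(I-xx^T)A(I-xx^T)$. Then $A'x=0$, $\|A'\|\le R$ and $\|A-A'\|\le2\|Ax\|$. Hence

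$$\|E(A,\delta)x\|\le\chi_{2R}\delta+2\chi_0\|Ax\|.$$

All perturbations in the run are therefore admissible with a common constant, and (5.5) gives (i). □

Our last result shows that the constant in Theorem 5.3 must grow exponentially with $n$ if nothing but admissibility is assumed.

**Theorem 6.2** *For every $m\ge1$ and $\epsilon\in(0,1]$ there is a convex problem in dimension $m+1$, with $\nu$, $\Delta$ and $\|g_0\|$ bounded by an absolute constant, that has the following property. Some run of Algorithm 4.1 with $\theta=1$ and $\chi=153$ has $\|g_k\|>\epsilon$ for all $k\le2^{m-1}\epsilon^{-3/2}$.*

**Proof.** Number the coordinates $0,\dots,m$. Let $\delta_*=\sqrt{10\epsilon}$ and $V=\delta_*\operatorname{diag}(1,100,\dots,100^m)$. Let $A$ be $V$ with its first diagonal entry replaced by zero.

Let $P_0$ be block diagonal on the pairs $(0,1),(2,3),\dots$, and let $P_1$ be block diagonal on the pairs $(1,2),(3,4),\dots$. Unpaired indices form blocks of order one, and every entry of every block is $2/5$. We alternate between the two matrices

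$$A+E_k=V^{1/2}(I-P_{k\bmod2})^{-1}V^{1/2}.$$

Since $0\preceq P_j\preceq\frac45I$, we have $A+E_k\succeq V\succeq A$. Within a block, the diagonal entries of $V^{1/2}$ differ by a factor of at most 10. Hence $\|(A+E_k)x\|\le50\|Vx\|$, and

$$\|E_kx\|\le51\left(\|Ax\|+\delta_*\|x\|\right). \tag{6.1}$$

On a quadratic with Hessian $A$, unit steps are accepted. In terms of $u=V^{-1/2}g$, a step leaves $u_0$ fixed and replaces $u_i$ by $(P_ju)_i$ for $i\ge1$. Fix $u_0>0$. Both maps are contractions of the cube $[0,u_0]^m$ in the maximum norm, so the cube contains an orbit of period two.

On this orbit, coordinate $i$ is paired with $i-1$ in one of the two steps, and keeps at least $2/5$ of its value in the other. By induction on $i$, we have $u_i\ge(4/25)^iu_0$ at both points of the orbit. Hence, at both points,

$$\|g\|^2\ge100^m\delta_*u_m^2\ge2^m\delta_*u_0^2.$$

Since $\|V^{1/2}P_jV^{-1/2}\|\le4.04$, a step multiplies $\|g\|$ by at most 5. Scale the orbit so that its smaller gradient norm is $2\epsilon$. Then $2\epsilon\le\|g_k\|\le10\epsilon$, and so $\delta_k\le\delta_*\le3\delta_k$. By (6.1), the perturbations are 153-admissible. Also

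$$u_0^2\le4\epsilon^2/(2^m\delta_*)\le2^{1-m}\epsilon^{3/2}.$$

Now take $f(x)=\ell_b(e_0^Tx)+\frac12x^TAx$, with $b=\delta_*^{1/2}u_0$ and $\ell_b$ from (3.2). Start on the orbit, with $e_0^Tx_0=0$. Then $\nu=O(b)=O(1)$ and $\Delta\le1+b+mu_0^2/2=O(1)$.

Each step reduces the first term of $f$ by $u_0\big((I-P_j)u\big)_0\le u_0^2$. That term is linear until it has fallen by one. So the orbit persists for all $k\le1/u_0^2$, which proves the claim. □

In summary, the size of $E$ does not determine the worst-case exponent of the modified Newton method. The smallest possible shift can need order $\epsilon^{-2}$ iterations. On the other hand, the choice $A+E=2(A^2)^{1/2}+\delta I$ is admissible and needs only $O(\epsilon^{-3/2})$, even though its perturbation is at least as large as $A$. The exponent is governed by the action of $E$ on directions of small curvature. There the non-diagonal factorizations have an advantage that no memoryless diagonal rule of the kind in Theorem 3.2 can match.

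These conclusions have limits. They concern small gradients, and Algorithm 4.1 may converge to a saddle point. The iterates in Theorem 3.2 follow a ridge exactly, so the theorem does not describe typical runs, and it does not apply to randomized rules or to methods that add steps of negative curvature. We report no computational tests. Finally, Theorem 6.2 uses a contrived sequence of perturbations. Whether the actual pivoting strategy of CH98 allows a bound polynomial in $n$ and $\kappa$, with one step per factorization, remains open.

## References

[1] C. Ashcraft, R. G. Grimes, and J. G. Lewis, *Accurate symmetric indefinite linear equation solvers*, SIAM J. Matrix Anal. Appl., 20 (1998), pp. 513–561.

[2] R. Bhatia, *Matrix Analysis*, Springer, New York, 1997.

[3] E. G. Birgin and J. M. Martínez, *A Newton-like method with mixed factorizations and cubic regularization for unconstrained minimization*, Comput. Optim. Appl., 73 (2019), pp. 707–753.

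[4] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Math. Programming, 184 (2020), pp. 71–120.

[5] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems*, SIAM J. Optim., 20 (2010), pp. 2833–2852.

[6] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *Worst-case evaluation complexity and optimality of second-order methods for nonconvex smooth optimization*, arXiv:1709.07180, 2017.

[7] S. H. Cheng and N. J. Higham, *A modified Cholesky algorithm based on a symmetric indefinite factorization*, SIAM J. Matrix Anal. Appl., 19 (1998), pp. 1097–1110.

[8] F. E. Curtis, D. P. Robinson, and M. Samadi, *A trust region algorithm with a worst-case iteration complexity of $O(\epsilon^{-3/2})$ for nonconvex optimization*, Math. Programming, 162 (2017), pp. 1–32.

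[9] N. Doikov and Yu. Nesterov, *Gradient regularization of Newton method with Bregman distances*, Math. Programming, 204 (2024), pp. 1–25.

[10] N. Doikov, S. U. Stich, and M. Jaggi, *Spectral preconditioning for gradient methods on graded non-convex functions*, in Proc. 41st International Conference on Machine Learning, 2024.

[11] H.-R. Fang and D. P. O'Leary, *Modified Cholesky algorithms: a catalog with new approaches*, Math. Programming, 115 (2008), pp. 319–349.

[12] P. E. Gill, W. Murray, and M. H. Wright, *Practical Optimization*, Academic Press, London, 1981.

[13] S. Gratton, S. Jerad, and Ph. L. Toint, *Yet another fast variant of Newton's method for nonconvex optimization*, arXiv:2302.10065, 2023.

[14] J. Greenstadt, *On the relative efficiencies of gradient methods*, Math. Comp., 21 (1967), pp. 360–367.

[15] K. Mishchenko, *Regularized Newton method with global $O(1/k^2)$ convergence*, SIAM J. Optim., 33 (2023), pp. 1440–1462.

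[16] J. J. Moré and D. C. Sorensen, *On the use of directions of negative curvature in a modified Newton method*, Math. Programming, 16 (1979), pp. 1–20.

[17] Yu. Nesterov and B. T. Polyak, *Cubic regularization of Newton method and its global performance*, Math. Programming, 108 (2006), pp. 177–205.

[18] A. Ostrowski and H. Schneider, *Some theorems on the inertia of general matrices*, J. Math. Anal. Appl., 4 (1962), pp. 72–84.

[19] S. Paternain, A. Mokhtari, and A. Ribeiro, *A Newton-based method for nonconvex optimization with fast evasion of saddle points*, SIAM J. Optim., 29 (2019), pp. 343–368.

[20] C. W. Royer and S. J. Wright, *Complexity analysis of second-order line-search algorithms for smooth nonconvex optimization*, SIAM J. Optim., 28 (2018), pp. 1448–1477.

[21] R. B. Schnabel and E. Eskow, *A new modified Cholesky factorization*, SIAM J. Sci. Statist. Comput., 11 (1990), pp. 1136–1158.

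[22] R. B. Schnabel and E. Eskow, *A revised modified Cholesky factorization algorithm*, SIAM J. Optim., 9 (1999), pp. 1135–1148.

[23] S. J. Wright, *Optimization in theory and practice*, arXiv:2510.15734, 2025.

[24] Y. Zhou et al., *A regularized Newton method for nonconvex optimization with global and local complexity guarantees*, arXiv:2502.04799, 2025.
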